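# Valid non-parametric Bayesian inference via smooth convex losses in regression of proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior distributions obtained by minimizing a loss under a Dirichlet process are asymptotically valid in regular problems of fixed dimension. We study one regression coefficient when the number of regressors is proportional to the sample size, in the non-informative limit of the Dirichlet process. The Bayesian bootstrap then undercovers, even for least squares with Gaussian data. We show that predictive sampling with a finite horizon can be made asymptotically exact by a rescaling computed from repeated loss minimization alone. The observations omitted by the Pólya urn serve as new data, and the effect of exchanging them for used observations determines the sampling variance by analytic continuation. The result covers smooth strictly convex losses, continuous responses, and i.i.d. well-conditioned designs with bounded moments, with dimension up to any fixed fraction of the sample size below one. Covariates need not be Gaussian or have independent coordinates, and errors may be heteroskedastic. The inference is doubly robust. It requires either a correct linear outcome model, with symmetric errors and an even loss unless the loss is quadratic, or a constant treatment effect and a propensity score in the span of the regressors.

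*Key words:* Bayesian bootstrap; Predictive resampling; Posterior calibration; High-dimensional regression; Causal inference

## 1 Introduction

A parameter defined by a loss function can be given a posterior distribution without a likelihood. One places a Dirichlet process (DP) prior on the distribution of the data and minimizes the loss under each posterior draw (Rubin, 1981; Lyddon et al., 2019; Fong et al., 2023). Luo et al. (2021) compute this posterior in two ways: from random weights, and from $N$ draws of a Pólya urn. They assess it by the criterion of Monahan and Boos (1992), which asks that the posterior distribution function at the true value be uniform, and they apply it to doubly robust causal inference. Their theory has fixed dimension, and their Bayesian bootstrap undercovers in the smallest simulated samples. Frazier and Wang (2026) and Le (2026) also study the calibration of predictive posteriors.

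Causal analyses often adjust for a number of covariates $p$ comparable to the sample size $n$. The estimator is then not asymptotically linear. El Karoui and Purdom (2018) showed that the usual bootstraps and the jackknife fail in this regime, and that their corrected weights depend on the law of the design; see also Clarté et al. (2024). The known remedies are restricted in different ways. Cattaneo et al. (2018) and Kline et al. (2020) allow general designs, but treat least squares with an essentially correct outcome model. Bellec et al. (2022) and Bellec and Koriyama (2024) allow other losses, but assume Gaussian designs. Lei et al. (2018) prove asymptotic normality for strongly convex losses and fixed designs, without a consistent variance estimate. Intervals from disjoint batches (Paul and Kuchibhotla, 2024) need more than $p$ observations in every batch.

This paper makes three contributions.

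- We prove a Bernstein–von Mises theorem for loss-based posteriors under stability and centring conditions that do not imply asymptotic linearity (Theorem 1).
- Under the same conditions, we give an algorithm that makes the finite-horizon predictive posterior asymptotically exact (Theorem 2). It uses only the output of the optimizer, and needs no knowledge of the loss, the dimension or the design.
- We verify the conditions for regression with a smooth convex loss and a general well-conditioned design, when either the outcome model or the propensity score model is correct in the sense of Assumption 5 (Theorem 3).

To our knowledge, no consistent variance estimate, by resampling or otherwise, was available at this generality.

Section 2 defines the posteriors and their validity, and Section 3 gives the algorithm. Section 4 contains the general theory and Section 5 the causal application. Section 6 treats an explicit example and Section 7 discusses limitations. Proofs are in the Supplementary Material.

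## 2 Validity of loss-based posterior inference

### 2.1 Posterior draws as weighted minimizers

Let $Z=(Z_1,\dots,Z_n)$ be i.i.d. from $F^*$, which may change with $n$, and let $\psi^*$ be a scalar target. For $w\in[0,\infty)^n$, let $\psi(w)$ be the corresponding coordinate of the minimizer of the loss in which $Z_i$ has weight $w_i$. Sections 3 and 4 use two structural properties only. The value $\psi(w)$ is unchanged when the pairs $(w_i,Z_i)$ are permuted, and it does not depend on $Z_i$ when $w_i=0$.

The posterior is the law of $\psi(W)$ given $Z$. Here $W$ is independent of $Z$ and has i.i.d. entries from a fixed *weight law* with a finite exponential moment. Put $t=P(W_1>0)>0$. We take the DP concentration parameter to be zero. The cases of interest are these.

- *Prior-to-posterior updating.* The weights are standard exponential and $t=1$. This is the Bayesian bootstrap.
- *Predictive-to-posterior updating.* The counts after $N$ Pólya draws are uniform over nonnegative integer vectors with sum $N$, as are i.i.d. geometric variables given their sum. Stopping the urn at an independent negative binomial time of mean $\nu n$ therefore gives i.i.d. geometric weights of mean $\nu$, with $t=\nu/(1+\nu)$. Our results also cover the fixed horizon $N=\lfloor\nu n\rfloor$, which is Algorithm 2 of Luo et al. (2021).
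- *Subsampling.* Bernoulli($t$) weights give the ordinary estimator on a random fraction $t$ of the data.

### 2.2 Assessing validity

The Monahan–Boos statistic is $H=P\{\psi(W)\le\psi^*\mid Z\}$. We call a posterior *asymptotically valid* if $H$ converges in law to Uniform$(0,1)$. Our theorems hold along arbitrary sequences of distributions satisfying their assumptions with the same constants. The convergence is thus uniform over such a class, and persists when $F^*$ is drawn from any prior on it.

Write $T(w)=\sqrt n\{\psi(w)-\psi^*\}$. Set $T(w)=0$ in the *exceptional case* that the minimizer is not unique or this value exceeds $n$ in modulus. Define
$$\bar T=E\{T(W)\mid Z\},\qquad s_n^2=\operatorname{Var}\bar T,\qquad v_n^2=E\operatorname{Var}\{T(W)\mid Z\},\qquad \sigma_n^2=s_n^2+v_n^2 .$$
The posterior reports the spread $v_n$, whereas validity calls for $s_n$.

## 3 Calibrating uncertainty via predictive sampling

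Since $v_n^2$ can be read from posterior draws, it is enough to estimate $\sigma_n^2=\operatorname{Var}T(W)$. This is half the mean squared difference between draws based on two independent datasets. When $t<1$, the omitted observations supply part of a second dataset.

A *$\rho$-coupled pair* $(W,W')$ is generated independently over $i$. Draw $\omega$ from the weight law conditioned to be positive, and set $(W_i,W_i')$ equal to
$$(\omega,\omega),\ (\omega,0),\ (0,\omega),\ (0,0)\quad\text{with probabilities}\quad t\rho,\ t(1-\rho),\ t(1-\rho),\ 1-t(2-\rho).$$
Let $g(\rho)=\tfrac12E\{T(W)-T(W')\}^2$. We want the value at $\rho=0$, but the coupling exists only for $\rho\ge 2-1/t$. We shall show that $g$ is close to a polynomial whose modulus on the unit disc is at most about $2\sigma_n^2$. This permits extrapolation.

If $t\le1/2$, take $K=1$, $\rho_1=0$ and $a_1=1$. If $t>1/2$, put $\lambda=(1-t)/(2t)$ and, for $j=1,\dots,K$,
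$$K=\Big\lceil\frac{\log n}{8\log(2e/\lambda)}\Big\rceil,\qquad \rho_j=1-2\lambda+\frac{(j-1)\lambda}{K},\qquad a_j=(1-\rho_j^2)\prod_{i\ne j}\frac{\rho_i(1-\rho_i\rho_j)}{\rho_i-\rho_j}.$$

**Algorithm 1** (with $B=n$ pairs at each step).

1. Draw $B$ pairs $(W,W')$ of independent weight vectors. Let $\bar\psi$ be the average of $\psi(W)$, and $\hat v^2$ the average of $n\{\psi(W)-\psi(W')\}^2/2$.
2. For each $j\le K$, draw $B$ pairs that are $\rho_j$-coupled. Let $\hat g_j$ be the average of $n\{\psi(W)-\psi(W')\}^2/2$.
3. Put $\hat\sigma^2=(\sum_j a_j\hat g_j)_+$ and $\hat s^2=(\hat\sigma^2-\hat v^2)_+$.
4. Replace each subsequent posterior draw $\psi$ by $\bar\psi+(\hat s/\hat v)(\psi-\bar\psi)$.

For $t\le1/2$ this is an analogue of the disjoint-subsample variance estimate for U-statistics (Wang and Lindsay, 2014). The iterated jackknife (Bousquet and Houdré, 2019) is a related expansion about $\rho=1$. The $a_j$ are the classical coefficients for recovering a bounded analytic function (see Micchelli and Rivlin, 1977).

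## 4 Asymptotic results

An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\{|X|>n^\epsilon Y\}$ is negligible for every $\epsilon>0$, uniformly in all other indices.

Let $\mathcal W_n$ be the set of $w$ with $\max_iw_i\le(\log n)^2$ whose empirical distribution function is uniformly within $n^{-1/4}$ of that of the weight law. Let $w^{-i}$ be $w$ with its $i$th entry set to zero, and put
$$D_iT(w)=T(w)-T(w^{-i}),\qquad D_{ij}=D_iD_j .$$
Let $E_i$ integrate over $Z_i$ alone. With the other observations fixed, let $\mathcal K_{ij}(w)$ be the integral operator on $L^2(F^*)$ with kernel $(Z_i,Z_j)\mapsto D_{ij}T(w)$.

**Condition 1** (stability). Uniformly over $w\in\mathcal W_n$ and $i\ne j$, the exceptional case is negligible and
$$D_iT(w)\prec n^{-1/2},\qquad E_i\big[\{D_{ij}T(w)\}^2\big]\prec n^{-2},\qquad \|\mathcal K_{ij}(w)\|_{\rm op}\prec n^{-3/2}.$$

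**Condition 2** (centring and non-degeneracy). $ET(w)\prec n^{-1/2}$ uniformly over $\mathcal W_n$, and $\liminf s_n>0$.

In smooth problems of fixed dimension, $D_{ij}T$ itself has order $n^{-3/2}$. Condition 1 allows order $n^{-1}$, so interactions between observations may carry a fixed share of the variance. The use of an operator norm follows the second-order Poincaré inequalities of Chatterjee (2009).

**Theorem 1.** *Under Conditions 1 and 2, $\bar T/s_n\to N(0,1)$ in law. Suppose also that $\liminf v_n>0$, which is automatic when $t<1$. Then*
$$\sup_x\big|P\{T(W)\le\bar T+v_nx\mid Z\}-\Phi(x)\big|\to0\quad\text{in probability}.\tag{1}$$
*Hence $H=\Phi(-\bar T/v_n)+o_P(1)$. With $z=\Phi^{-1}(1-\kappa/2)$, the equal-tailed credible interval of level $1-\kappa$ has coverage $2\Phi(zv_n/s_n)-1+o(1)$.*

**Theorem 2.** *Under Conditions 1 and 2 with $t<1$, there is $c=c(t)>0$ such that*
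$$|\hat s^2-s_n^2|+|\hat v^2-v_n^2|+|\hat\sigma^2-\sigma_n^2|=O_P(n^{-c}).$$
*The posterior returned by Algorithm 1 is asymptotically valid. Its equal-tailed interval has coverage tending to $1-\kappa$ and length $2zs_nn^{-1/2}\{1+o_P(1)\}$. Moreover $T(W)/\hat\sigma\to N(0,1)$ in law.*

*For geometric weights, the conclusions of both theorems remain true when the posterior draws, including those in step 4, use the fixed horizon $N=\lfloor\nu n\rfloor$.*

With Bernoulli weights, $\hat\sigma/\sqrt n$ is thus a consistent standard error for the ordinary estimator computed from all but an arbitrarily small fixed fraction of the data.

## 5 Doubly robust causal inference with many covariates

Let $Z_i=(y_i,x_i)$ with $x_i=(d_i,\tilde x_i)\in\mathbb R^p$. Here $d_i$ is the treatment and $\tilde x_i$ holds the adjustment terms, which may include an intercept and a known propensity score. Let $\psi(w)$ be the first coordinate of the minimizer of
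$$L(\theta)=n^{-1}\sum_iw_i\,\ell(y_i-x_i^\top\theta).$$
Constants below do not depend on $n$.

**Assumption 1.** $\ell\ge0$, $\ell(0)=0$, $\ell''>0$ everywhere, and the derivatives of orders two to five are bounded.

**Assumption 2.** $|\psi^*|\le C$, and $E|y|^k+\sup_{|u|=1}E|u^\top x|^k\le C_k$ for every $k$.

**Assumption 3.** For some $t_0<t$ and $c>0$, and all large $n$,
$$P\Big\{\lambda_{\min}\Big(n^{-1}\sum_{i\le t_0n}x_ix_i^\top\Big)<c\Big\}\le e^{-cn}.$$

**Assumption 4.** Given $x$, the response has an absolutely continuous density whose Fisher information for location is at most $C$.

**Assumption 5.** At least one of the following holds.

- (OR) $y=x^\top\theta^*+\varepsilon$ with $\theta_1^*=\psi^*$. Either $\ell$ is even and $\varepsilon$ is symmetric given $x$, or $\ell$ is quadratic and $E(\varepsilon\mid x)=0$.
- (PS) $E(d\mid\tilde x,\;y-\psi^*d)=\tilde x^\top\gamma$ for some $\gamma$.

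Assumption 1 covers the squared, pseudo-Huber and log-cosh losses. Condition (PS) holds under a constant effect $\psi^*$ and no unmeasured confounding, if the propensity score is a linear combination of the adjustment terms. The outcome model may then be wrong.

Given Assumption 2, each of the following implies Assumption 3 (Section S5).

- (a) $Exx^\top\succeq cI$ and $p\le\delta_0n$, for a sufficiently small constant $\delta_0$.
- (b) $p\le\delta n$ with $\delta<t$, and the unit projections of $x$ are uniformly sub-Gaussian. Further, $x=(x^{(1)},x^{(2)})$, where $x^{(1)}$ has fixed dimension and second-moment matrix at least $cI$, and the unit projections of $x^{(2)}$ have uniformly bounded densities given $x^{(1)}$.

Case (b) admits a binary treatment. It covers every $\delta<1$ if the horizon satisfies $\nu>\delta/(1-\delta)$.

**Theorem 3.** *Assumptions 1–5 imply Conditions 1 and 2. In particular, when $t<1$, Algorithm 1 gives an asymptotically valid posterior for $\psi^*$, without knowledge of which of (OR) and (PS) holds.*

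## 6 Example: Gaussian least squares

**Proposition 1.** *Let $\ell(r)=r^2/2$, $x\sim N(0,I_p)$ and $y=x^\top\theta^*+\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $x$ and $|\theta^*|$ bounded. Let $p/n\to\delta\in(0,t)$. Put $h=\tau W_1/(1+\tau W_1)$, where $\tau>0$ solves $Eh=\delta$. Then*
$$s_n^2\to\frac1{1-\delta},\qquad \frac{v_n^2}{s_n^2}\to\Lambda=\frac{\operatorname{Var}h}{\delta\,E\{h(1-h)\}}.$$
*For the Bayesian bootstrap, $0<\Lambda<1$ for every $\delta\in(0,1)$, and $\Lambda\to0$ as $\delta\to1$. For every $\delta\in(0,1)$, some finite horizon ratio $\nu$ gives $\Lambda=1$.*

The limit of $v_n^2$ is the weighted-bootstrap variance formula of El Karoui and Purdom (2018); we include a derivation that allows zero weights. By Theorem 1, a nominal 95% Bayesian bootstrap interval has limiting coverage of about 89% at $\delta=0.3$. The coverage tends to zero as $\delta\to1$.

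The limit of $s_n^2$ is the variance of full-sample least squares, so Algorithm 1 loses no efficiency here. The horizon with $\Lambda=1$ needs no rescaling, but finding it uses the law of the design. Algorithm 1 does not.

## 7 Discussion

A finite predictive horizon is usually viewed as a numerical approximation. Here it leaves unused observations from which the posterior can be calibrated.

The results have several limits. Theorem 2 needs $t<1$, so it does not calibrate the Bayesian bootstrap itself. Its rate deteriorates as $t\to1$, and we have not studied finite-sample behaviour. When the design permits $t\le1/2$, no extrapolation is needed. Theorem 3 does not cover non-smooth losses, informative base measures, or a nonlinear propensity score refitted in every draw.

# Supplementary Material

If $|X|$ is bounded by a power of $n$ and $X\prec n^{a}$, then $\|X\|_k\prec n^a$ for every $k$. Conditional expectations of $X$ are then also $\prec n^a$. Since $|T|\le n$, negligible events may be ignored in moments of $T$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the exponential moment, $\{W\notin\mathcal W_n\}$ is such an event.

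We use the inequality of Efron and Stein (1981) in the form $\operatorname{Var}f\le\sum_jE(f-f_j)^2$. Here $f$ is a function of independent variables, and $f_j$ is any function not depending on the $j$th of them.

## S1 Two lemmas

Both lemmas assume Conditions 1 and 2.

**Lemma 1.** *Fix $m$. Let the vectors $(W_i^1,\dots,W_i^m)$, $i\le n$, be i.i.d. and independent of $Z$, each coordinate having the weight law. Let $U=c_0\bar T+\sum_lc_lT(W^l)$ with bounded deterministic coefficients, and let $V=\operatorname{Var}U$. Uniformly in the joint law of the weights, $U\prec1$ and*
$$|Ee^{\mathrm iU}-e^{-V/2}|+|EU^4-3V^2|\prec n^{-1/2}.$$

*Proof.* Let $\zeta_i=(Z_i,W_i^1,\dots,W_i^m)$ and $\mathcal F_i=\sigma(\zeta_1,\dots,\zeta_i)$. Define $U^{-i}$ by setting every $i$th weight to zero, including inside the average that defines $\bar T$. Then $U^{-i}$ does not depend on $\zeta_i$. By convexity of norms, the bounds of Condition 1 hold for $U$.

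Put $f_i=E(D_iU\mid\mathcal F_i)$. The martingale differences of $U$ are $\chi_i=f_i-E(f_i\mid\mathcal F_{i-1})\prec n^{-1/2}$. By Burkholder's inequality their partial sums satisfy $U_i\prec1$.

Let $V_i=\operatorname{Var}(f_i\mid\mathcal F_{i-1})$. For $j<i$, put $f_{ij}=E(D_iU^{-j}\mid\mathcal F_i)$ and $u=f_{ij}-E(f_{ij}\mid\mathcal F_{i-1})$. Neither depends on $\zeta_j$. Since $f_i-f_{ij}=E(D_{ij}U\mid\mathcal F_i)$, Condition 1 gives $E_iu^2\prec n^{-1}$, and
$$V_i-\operatorname{Var}(f_{ij}\mid\mathcal F_{i-1})=2E(uD_{ij}U\mid\mathcal F_{i-1})+\operatorname{Var}(f_i-f_{ij}\mid\mathcal F_{i-1}).$$
The last term is $\prec n^{-2}$. For the first, fix all weights and all observations except $Z_i,Z_j$. The operator bound gives
$$E_j\big[\{E_i(uD_{ij}U)\}^2\big]\prec n^{-3}E_iu^2\prec n^{-4}.$$
Efron–Stein now yields $\|V_i-EV_i\|_2\prec n^{-3/2}$.

By Taylor's theorem,
$$|Ee^{\mathrm iU_i}-e^{-EV_i/2}Ee^{\mathrm iU_{i-1}}|\le E|V_i-EV_i|+E|\chi_i|^3+(EV_i)^2\prec n^{-3/2}.$$
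Similarly,
$$EU_i^4-EU_{i-1}^4=6E(U_{i-1}^2V_i)+O_\prec(n^{-3/2})=3(EU_i^2)^2-3(EU_{i-1}^2)^2+O_\prec(n^{-3/2}).$$
Telescope both relations and use $EU\prec n^{-1/2}$. ∎

**Lemma 2.** *Let $A$ be a set of $k\ge1$ indices. Suppose that every vector obtained from $w$ by zeroing a subset of $A$ lies in $\mathcal W_n$. Then $\|T(w)-T(w^{-A})\|_2\prec(k/n)^{1/2}$.*

*Proof.* Restore the weights in $A$ one at a time. Each increment has the form $D_iT$ and does not depend on the observations restored later. The variables $D_iT-E_iD_iT$ are therefore orthogonal, and their sum has $L^2$ norm $\prec(k/n)^{1/2}$.

Zeroing $w_j$ changes $E_iD_iT$ by $E_iD_{ij}T$. This has $L^2$ norm $\prec n^{-3/2}$, by the operator bound applied to the constant function. By Efron–Stein, $E_iD_iT$ has standard deviation $\prec n^{-1}$, so these fluctuations contribute $\prec k/n$. The means sum to $ET(w)-ET(w^{-A})\prec n^{-1/2}$. ∎

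We use the following consequence.

(∗) Let $(W,W^\circ)$ be independent of the data, with $W$ i.i.d. from the weight law. Suppose that the two vectors differ in $\prec\sqrt n$ entries, and that $\{\max_iW_i^\circ>(\log n)^2\}$ is negligible. Then $\|T(W)-T(W^\circ)\|_2\prec n^{-1/4}$.

To see this, compare each vector with the one in which the differing entries are zero. Outside a negligible event all intermediate vectors lie in $\mathcal W_n$.

## S2 Proof of Theorem 1

Lemma 1 with $U=u\bar T/s_n$, for each real $u$, gives the first claim.

Let $T_A(w)$, for $\emptyset\ne A\subseteq\{1,\dots,n\}$, be the Hoeffding components of $T(w)$ as a function of $Z$. The component $T_A(w)$ vanishes unless $w_i>0$ for all $i\in A$. By Cauchy–Schwarz,
$$s_n^2=\sum_AE\big[E\{T_A(W)\mid Z\}^2\big]\le t\sum_AE\{T_A(W)^2\}\le t\sigma_n^2 .$$
Thus $v_n^2\ge s_n^2(1-t)/t$, which is bounded away from zero when $t<1$.

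Let $\phi(u)=E[\exp\{\mathrm iu(T(W)-\bar T)/v_n\}\mid Z]$, and let $W'$ be an independent copy of $W$. Lemma 1 gives
$$E\phi(u)\to e^{-u^2/2},\qquad E|\phi(u)|^2=Ee^{\mathrm iu\{T(W)-T(W')\}/v_n}\to e^{-u^2}.$$
So $\phi(u)\to e^{-u^2/2}$ in $L^2$ for every $u$, which implies (1). The remaining claims follow from (1) and the limit law of $\bar T/s_n$. ∎

## S3 Proof of Theorem 2

**Concentration.** For a coupled or an independent pair, let $U=T(W)-T(W')$. Let $U'$ be computed from a new pair of the same kind and the same data. Since $E(U\mid Z)=0$, the two are uncorrelated. Apply Lemma 1 to $U$, $U+U'$ and $U-U'$ in the identity
$$12E(U^2U'^2)=E(U+U')^4+E(U-U')^4-4EU^4 .$$
This gives $\operatorname{Cov}(U^2,U'^2)\prec n^{-1/2}$. As $B=n$, uniformly in $j$,
$$\|\hat g_j-g(\rho_j)\|_2+\|\hat v^2-v_n^2\|_2\prec n^{-1/4}.\tag{2}$$
In (2) the estimates are computed from $T$. They agree with those of Algorithm 1 outside a negligible event.

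**The form of $g$.** Call an observation together with a positive weight a *marked point*. Then $T$ is a symmetric function of the marked points that it uses. Take three independent i.i.d. sequences of marked points. A $\rho$-coupled pair can be realized with $M_0$ shared points from the first sequence, and $M_1$ and $M_2$ unshared points from the other two. The counts are multinomial and independent of the sequences.

Let $m=\lfloor tn\rfloor$ and let $M_*\sim\mathrm{Bin}(m,\rho)$ be independent of the rest. Replace the counts by $(M_*,m-M_*,m-M_*)$. Each count changes by $\prec\sqrt n$. By (∗), each of the two statistics changes by $\prec n^{-1/4}$ in $L^2$.

The new pair is one function evaluated at $m$ i.i.d. marked points, and at the same points with each independently refreshed with probability $1-\rho$. Let $\pi_k\ge0$ be the total variance of its Hoeffding components of order $k$; these do not depend on $\rho$. The covariance of the new pair is $\sum_k\pi_k\rho^k$. Putting $f(\rho)=\sum_{k=1}^m\pi_k(1-\rho^k)$, we obtain
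$$g(\rho)=f(\rho)+O_\prec(n^{-1/4}),\qquad \sigma_n^2=f(0)+O_\prec(n^{-1/4}),\qquad \sup_{|\zeta|\le1}|f(\zeta)|\le2f(0)\prec1.\tag{3}$$
For $t\le1/2$, (2) and (3) give the stated rate.

**Extrapolation.** For $t>1/2$, let $\mathcal B(\zeta)=\prod_j(\zeta-\rho_j)/(1-\rho_j\zeta)$. It has modulus one on the unit circle, and $a_j=-\mathcal B(0)/\{\rho_j\mathcal B'(\rho_j)\}$. The residue theorem gives
$$\Big|f(0)-\sum_ja_jf(\rho_j)\Big|=\Big|\frac{\mathcal B(0)}{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{f(\zeta)}{\zeta\mathcal B(\zeta)}\,d\zeta\Big|\le2f(0)(1-\lambda)^K .$$
The nodes have spacing $\lambda/K$, so
$$\sum_j|a_j|\le\sum_j\frac{(K/\lambda)^{K-1}}{(j-1)!\,(K-j)!}\le(2e/\lambda)^K\le Cn^{1/8}.$$
Hence $\|\hat\sigma^2-\sigma_n^2\|_2\prec n^{-1/8}+(1-\lambda)^K$. The last term is at most a negative power of $n$. This proves the rate.

**Validity.** Both $s_n$ and $v_n$ are bounded away from zero, so $\hat s/s_n$, $\hat v/v_n$ and $\hat\sigma/\sigma_n$ tend to one in probability. Also $\sqrt n(\bar\psi-\psi^*)=\bar T+o_P(1)$, because $v_n^2/B\to0$.

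By (1), the calibrated posterior of $\sqrt n(\psi-\psi^*)$ is within $o_P(1)$ of $N(\bar T,s_n^2)$ in Kolmogorov distance. Its Monahan–Boos statistic is $\Phi(-\bar T/s_n)+o_P(1)$, which is asymptotically uniform. The coverage and length follow. Lemma 1 gives the limit of $T(W)/\hat\sigma$.

**Fixed horizon.** Run one urn to time $N$ and to the negative binomial time. The two count vectors differ in $\prec\sqrt n$ entries. A given count at time $N$ is at least $k$ with probability at most $\{N/(N+n-1)\}^k$. So (∗) applies, and the two values of $T$ differ by $o_P(1)$. Thus (1) and its consequences hold for the fixed horizon. ∎

## S4 Proof of Theorem 3

Step 2 follows the leave-one-out method of El Karoui et al. (2013). Step 3 is a two-observation expansion that yields the operator bound. Pathwise statements hold outside negligible events.

Assumption 3 forces $p\le n$. By Assumption 2, $|x_k|\prec\sqrt n$, and $u^\top x_k\prec|u|$ whenever $u$ is a function of the other observations. The matrix Chernoff bound (Tropp, 2012), applied after truncating $|x_k|^2$ at $n^{1+\epsilon}$, gives $\|\sum_kx_kx_k^\top\|\prec n$. Consequently, for arbitrary random scalars $u_k$,
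$$\Big|n^{-1}\sum_ku_kx_k\Big|+\Big\|n^{-1}\sum_ku_kx_kx_k^\top\Big\|\prec\max_k|u_k|.\tag{4}$$

**Step 1: the base fit.** A *base* is a vector in $\mathcal W_n$ with at most three entries zeroed. There are $c_1>0$ and $t_1>t_0$ such that $I=\{k:w_k>c_1\}$ has at least $t_1n$ elements. Also $L(0)\le C$, since its mean is bounded and its fluctuation is $\prec n^{-1/2}$.

Fix $\epsilon_0\in(0,t_1-t_0)$. Since $\ell(r)\to\infty$ as $|r|\to\infty$, there is $C_0$ such that, whenever $L(\theta)\le L(0)$, at most $\epsilon_0n$ residuals in $I$ exceed $C_0$ in modulus. For small $\epsilon_0$ there are at most $e^{cn/2}$ possible sets of such indices. By Assumption 3 and a union bound, the remaining indices $I'$ always satisfy $n^{-1}\sum_{I'}x_kx_k^\top\succeq cI_p$.

Throughout this sublevel set, the Hessian is therefore bounded below by a positive constant, and
$$c|\theta|^2\le n^{-1}\sum_{k\in I'}(|y_k|+C_0)^2\prec1.$$
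So the minimizer is unique and the exceptional case is negligible.

From now on $\theta$ is the base minimizer, $r_k$ its residuals and $J$ its Hessian. Put $R=J^{-1}$ and $b=Re_1$, so that $\|R\|\le C$. We shall use the following principle.

(P) Let $\tilde L$ be $L$ plus a smooth convex function. Suppose that $x_k^\top(\tilde\theta-\theta)\prec n^{-1/2}$ for all base rows, and that $|\nabla\tilde L(\tilde\theta)|\prec n^{-1}$. Then the minimizer of $\tilde L$ is $\tilde\theta+O_\prec(n^{-1})$.

Indeed, on the ball of radius $n^{-3/4}$ about $\tilde\theta$, the base residuals differ from $r_k$ by $\prec n^{-1/4}$. By (4), the Hessian of $\tilde L$ is at least $J/2$ there. Convexity gives (P).

**Step 2: adding one observation.** Add $z=(y,x)$ to the base, with weight $w\le(\log n)^2$. Sums over $k$ run over base rows. Put $\tau=x^\top Rx/n$, and let $\xi$ solve
$$\xi=w\ell'(y-x^\top\theta-\tau\xi).$$
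By monotonicity, $|\xi|\le w|\ell'(y-x^\top\theta)|\prec1$.

The displacement $\xi Rx/n$ changes each base residual by $\prec n^{-1/2}$. At the displaced point, the linear part of the base gradient cancels the gradient of the new term. The remainder is $\prec n^{-1}$ by (4). By (P), the true change in the minimizer is $\Delta=\xi Rx/n+O_\prec(n^{-1})$. Hence
$$|\Delta|\prec n^{-1/2},\qquad u^\top\Delta\prec|u|/n\quad\text{for every function $u$ of the other observations}.\tag{5}$$
Taking $u=e_1$ gives $D_iT\prec n^{-1/2}$.

Let $r=y-x^\top(\theta+\Delta)$ and $\omega=w\ell''(r)\ge0$. The new Hessian is $J+G+\omega xx^\top/n$, where
$$G=n^{-1}\sum_kw_k\{\ell''(r_k-x_k^\top\Delta)-\ell''(r_k)\}x_kx_k^\top,\qquad\|G\|\prec n^{-1/2}.$$
Let $b^+$ be the new value of $b$. The Sherman–Morrison formula gives
$$|x^\top b^+|\le|x^\top(J+G)^{-1}e_1|\le|x^\top b|+C|x|\,\|G\|\prec1 .$$
Any row can play the role of the added observation. Thus $\max_k|x_k^\top b|\prec1$ for every vector in $\mathcal W_n$ with at most two entries zeroed. By (4),
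$$M=n^{-1}\sum_kw_k\ell'''(r_k)(x_k^\top b)\,x_kx_k^\top\quad\text{satisfies}\quad\|M\|\prec1 .$$

Next, $J(b^+-b)=-Gb^+-\omega(x^\top b^+)x/n$, so $|b^+-b|\prec n^{-1/2}$. Multiply this identity by $b^\top$, expand $\ell''$ and use (5):
$$e_1^\top(b^+-b)=-b^\top Gb+O_\prec(n^{-1})=b^\top M\Delta+O_\prec(n^{-1})\prec n^{-1}.\tag{6}$$

**Step 3: adding two observations.** Let the base omit $z=Z_i$ and $z'=Z_j$. Primes denote the quantities of Step 2 when $z'$ alone is added. Thus $\Delta$ does not depend on $z'$, and $\Delta'$ does not depend on $z$. Write the minimizer with both observations as $\theta+\Delta+\Delta'+\Gamma$, so that $D_{ij}T=\sqrt n\,e_1^\top\Gamma$.

Put $\alpha_k=x_k^\top\Delta$, $\alpha_k'=x_k^\top\Delta'$ and $\beta_k=x_k^\top\Gamma$. By (5), each of $\alpha_k$, $\alpha_k'$, $x^\top\Delta'$ and $x'^\top\Delta$ is $\prec n^{-1/2}$.

From the gradient at $\theta+\Delta+\Delta'$, subtract the two one-observation estimating equations and add the base equation. The base rows contribute second differences of $\ell'$ of size $O(|\alpha_k\alpha_k'|)$. The new rows contribute $O_\prec(n^{-1/2})x/n$ and its primed version. By (4) the gradient is $\prec n^{-1}$, and (P) gives $|\Gamma|\prec n^{-1}$. In particular,
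$$\sum_k\beta_k^2\prec n^{-1},\qquad\sum_k|\beta_k|\prec1 .$$

The same combination of the four exact estimating equations reads
$$J\Gamma=Q+(\eta x+\eta'x')/n,\qquad Q=n^{-1}\sum_kw_kq_kx_k.\tag{7}$$
Here
$$\eta=w\{\ell'(r-x^\top\Delta'-x^\top\Gamma)-\ell'(r)\}=-\omega x^\top(\Delta'+\Gamma)+O_\prec(n^{-1})\prec n^{-1/2},\tag{8}$$
the scalar $\eta'$ is defined symmetrically, and
$$\begin{aligned}q_k&=\ell'(r_k-\alpha_k-\alpha_k'-\beta_k)-\ell'(r_k-\alpha_k)-\ell'(r_k-\alpha_k')+\ell'(r_k)+\ell''(r_k)\beta_k\\&=\ell'''(r_k)\{\alpha_k\alpha_k'+(\alpha_k+\alpha_k')\beta_k\}-\tfrac12\ell^{(4)}(r_k)\alpha_k\alpha_k'(\alpha_k+\alpha_k')+O_\prec(n^{-2}+\beta_k^2).\end{aligned}$$

We need two estimates for $Q$. The first is
$$b^\top Q=\Delta^\top M\Delta'+(\Delta+\Delta')^\top M\Gamma+O_\prec(n^{-2}).\tag{9}$$
The remainders in $q_k$ contribute $\prec n^{-2}$. The terms in $\alpha_k^2\alpha_k'$ sum to $u^\top\Delta'$, where $u$ does not depend on $z'$ and $|u|\prec n^{-1}$ by (4). By (5) they are $\prec n^{-2}$. The terms in $\alpha_k\alpha_k'^2$ are symmetric. This proves (9).

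The second estimate is that, if $u$ does not depend on $z'$ and $\max_k|u^\top x_k|\prec1$, then
$$u^\top Q\prec n^{-3/2}.\tag{10}$$
The terms in $\alpha_k\alpha_k'$ sum to the inner product of $\Delta'$ with a vector of norm $\prec n^{-1/2}$ that does not depend on $z'$, so (5) applies. The other terms are $\prec n^{-1}\sum_k(n^{-3/2}+n^{-1/2}|\beta_k|)\prec n^{-3/2}$.

Apply (10) to $u=Rx/\sqrt n$ and to $u=\sqrt n\,RM\Delta$, which qualifies by (5). This gives $x^\top RQ\prec n^{-1}$ and $\Delta^\top MRQ\prec n^{-2}$. By independence, $x^\top Rx'\prec\sqrt n$ and $\Delta^\top MRx'\prec n^{-1/2}$. Hence (7) yields
$$x^\top\Gamma=\eta\tau+O_\prec(n^{-1}),\qquad\Delta^\top M\Gamma=\eta\,\Delta^\top MRx/n+O_\prec(n^{-2}).$$
With (8), we get $\eta=-\omega x^\top\Delta'/(1+\omega\tau)+O_\prec(n^{-1})$. The primed relations hold by symmetry. Multiply (7) by $b^\top$ and use (9):
$$e_1^\top\Gamma=\Delta^\top M\Delta'+\Xi^\top\Delta'+\Delta^\top\Xi'+O_\prec(n^{-2}),\qquad\Xi=-\frac{\omega\,(b^\top x+\Delta^\top MRx)}{1+\omega\tau}\,\frac xn .\tag{11}$$
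The vector $\Xi$ depends only on the base and $z$. It equals $O_\prec(1)\,x/n$, so it also satisfies (5). Thus $D_{ij}T\prec n^{-1}$, which gives the second bound of Condition 1.

For the third bound, replace each of $\Delta,\Xi,\Delta',\Xi',M$ by zero when it is undefined or has norm above $n$. This preserves their dependence structure and (11). Apply (5) to a leading unit eigenvector of $E_i\Delta\Delta^\top$, which is a function of the base. We obtain $\|E_i\Delta\Delta^\top\|\prec n^{-2}$, and likewise for the other three vectors.

The kernel $\Delta^\top M\Delta'$ has operator norm at most
$$\|M\|\,\|E_i\Delta\Delta^\top\|^{1/2}\,\|E_j\Delta'\Delta'^\top\|^{1/2}\prec n^{-2}.$$
The other two kernels in (11) are bounded in the same way. The remainder has Hilbert–Schmidt norm $\prec n^{-2}$. Hence $\|\mathcal K_{ij}\|_{\rm op}\prec n^{-3/2}$, and Condition 1 holds.

**Step 4: centring.** Under (OR) with symmetric errors, changing the sign of all errors preserves the law of the data and changes the sign of $T(w)$. So $ET(w)=0$. For quadratic loss, the estimator is conditionally unbiased given a well-conditioned weighted design. It has a polynomially bounded second moment on that event, so the exceptional case changes its mean by $O(n^{-A})$ for every $A$.

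Under (PS), take the base to be $w$ itself. Let $\theta^0$ minimize $L$ subject to $\theta_1=\psi^*$. Its residuals $r_k^0$ are functions of $\mathcal G=\sigma(\tilde x_k,\,y_k-\psi^*d_k:k\le n)$. The estimating equations for the other coordinates give $\nabla L(\theta^0)=-Se_1/\sqrt n$, where
$$S=n^{-1/2}\sum_kw_k\ell'(r_k^0)(d_k-\tilde x_k^\top\gamma).$$
Given $\mathcal G$, the summands are independent and centred. Since $\ell'^2\le C\ell$,
$$\sum_kw_k\ell'(r_k^0)^2\le C\sum_kw_k\ell(y_k-\psi^*d_k).$$
Thus $ES=0$, and the Marcinkiewicz–Zygmund inequality gives $\|S\|_k\prec1$ for every $k$.

The point $\theta^0$ minimizes $\vartheta\mapsto L(\vartheta)+Se_1^\top\vartheta/\sqrt n$. Because $\max_k|x_k^\top b|\prec1$, principle (P) applies at $\tilde\theta=\theta-Sb/\sqrt n$. Taking first coordinates,
$$T(w)=(e_1^\top b)S+O_\prec(n^{-1/2}).$$
Set $e_1^\top b$ to zero when it is undefined or exceeds $n$. By (6) and Efron–Stein its variance is $\prec n^{-1}$. Hence
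$$ET(w)=\operatorname{Cov}(e_1^\top b,S)+O_\prec(n^{-1/2})\prec n^{-1/2}.$$

**Step 5: non-degeneracy.** Replace each $y_i$ by $y_i+ud_i/\sqrt n$. By Assumption 4, the squared Hellinger distance between the two laws of the sample is at most $Cu^2$. For a small fixed $u>0$, their total variation distance is therefore at most $1/2$.

The replacement increases every $\psi(w)$ by $u/\sqrt n$, and so increases $\bar T$ by $u+o_P(1)$. If $s_n\to0$ along a subsequence, the statistic $\bar T$ would converge in probability to $0$ under one law and to $u$ under the other. This is a contradiction, so Condition 2 holds. ∎

## S5 The design conditions

Put $m=\lfloor t_0n\rfloor$.

(a) Let $\Sigma=Exx^\top$, and suppose $E(u^\top x)^4\le C_*^2(u^\top\Sigma u)^2$ for all $u$. Oliveira (2016, Theorem 1.1) shows that, with probability at least $1-2e^{-s}$,
$$m^{-1}\sum_{i\le m}x_ix_i^\top\succeq\big\{1-CC_*\sqrt{(p+2s)/m}\big\}\Sigma,$$
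where $C$ is an absolute constant. Take $t_0=t/2$, with $\delta_0$ and $s/n$ small constants.

(b) Take $t_0\in(\delta,t)$ and let $X$ hold the first $m$ rows. With probability at least $1-e^{-cn}$, we have $\|X\|\le C\sqrt n$ and the first block has smallest singular value at least $c\sqrt n$. Then $|Xu|\ge c\sqrt n/2$ for all unit vectors with $|u^{(2)}|\le c'$, if $c'$ is small.

For any other unit vector, the density bound gives $P(|Xu|\le2s\sqrt n)\le(C's)^m$. These vectors have an $(s/C)$-net of size at most $(3C/s)^p$. Since $p/m$ is bounded below one, a union bound with a small fixed $s$ proves the claim.

## S6 Proof of Proposition 1

Assumptions 1–5 hold, by (b). Let $W'$ be either $W$ or an independent copy. Let $R,R'$ be the two inverse Hessians, and put
$$\tau_n=\operatorname{tr}R/n,\qquad\tau_n'=\operatorname{tr}R'/n,\qquad q=\operatorname{tr}(RR')/n.$$
Step 1 of Section S4, the Sherman–Morrison formula and concentration of Gaussian quadratic forms give, uniformly in $i$,
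$$\frac{x_i^\top Rx_i}n=\frac{\tau_n}{1+W_i\tau_n}+O_\prec(n^{-1/2}),\qquad\frac{x_i^\top RR'x_i}n=\frac q{(1+W_i\tau_n)(1+W_i'\tau_n')}+O_\prec(n^{-1/2}).$$

Multiply the first relation by $W_i$ and average over $i$. The left side becomes $p/n$. By the law of large numbers and monotonicity, $\tau_n\to\tau$ in probability, and likewise for $\tau_n'$. The same operation on the second relation has left side $\tau_n'$. Hence $q\to\tau^2/E\{h(1-h')\}$, where $h'=\tau W_1'/(1+\tau W_1')$.

Given the design and weights, and apart from the exceptional case, $T(W)$ and $T(W')$ are jointly Gaussian and centred. Their covariance is $e_1^\top\Omega e_1$, where
$$\Omega=R\Big(n^{-1}\sum_iW_iW_i'x_ix_i^\top\Big)R',\qquad\|\Omega\|\prec1 .$$
By rotation invariance, $e_1$ may be replaced by an independent uniform unit vector. Therefore
$$e_1^\top\Omega e_1=\frac{\operatorname{tr}\Omega}p+o_P(1)\to\frac{E(hh')}{\delta\{\delta-E(hh')\}}.$$
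Comparing characteristic functions with Lemma 1, we obtain
$$\sigma_n^2\to\frac{Eh^2}{\delta(\delta-Eh^2)},\qquad s_n^2\to\frac1{1-\delta}.$$
Subtraction gives the formula for $\Lambda$.

For exponential weights, $P(h>u)=\exp[-u/\{\tau(1-u)\}]$. Compare this with the survival function $(1-u)^{1/\delta-1}$, which also has mean $\delta$. The ratio of their logarithms is strictly increasing in $u$. The first function therefore lies above the second and then below it, with one crossing. Integrating against $2u\,du$ gives $Eh^2<2\delta^2/(1+\delta)$, which is equivalent to $\Lambda<1$.

As $\delta\to1$, we have $\tau\to\infty$ and $\tau E(1-h)\to\infty$. Integration by parts gives $\tau E\{(1-h)^2\}=\delta$. Since $\operatorname{Var}h\le E\{(1-h)^2\}$, it follows that $\Lambda\to0$.

For geometric weights, $\Lambda$ is continuous in $\nu$ on $(\delta/(1-\delta),\infty)$. At the left endpoint, $E\{h(1-h)\}\le t-\delta\to0$ and $\operatorname{Var}h\to\delta(1-\delta)$, so $\Lambda\to\infty$. As $\nu\to\infty$, $W_1/\nu$ converges in law to a standard exponential variable, so $\Lambda$ tends to a value below one. Hence $\Lambda=1$ for some finite $\nu$. ∎
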